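# Poles of the Wavelet Estimator in Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wavelet estimator of a varying-coefficient model solves least-squares equations in which some weights are negative, so the fitted curve can have poles. We determine when poles occur and count them. The design is equally spaced, the errors are atomless, and the scaling function is compactly supported, continuously differentiable and reproduces quadratics. Let $m\to\infty$ be the resolution level and let $N=n2^{-m}\to\infty$. For a fixed number $p$ of continuous covariates with finite variances, poles appear when $2^m\log n/n$ crosses an explicit value in $[0,\infty]$, which is positive exactly when the covariates are sub-Gaussian. For centered normal covariates with $p/N\to c$, two constants $c_*<\ell_*$ determined by the wavelet govern the count. If $c<c_*$, the expected number of poles is $2^m\exp\{-N(R(c)+o(1))\}$ with an explicit $R(c)>0$. If $c_*<c<\ell_*$, the number of poles divided by $n$ converges to an explicit constant, which is positive except possibly at isolated values of $c$.

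**Keywords:** Varying-coefficient models, wavelet, least-square estimation, negative weights, Kac–Rice formula, large deviations.

**AMS Subject Classification:** Primary 62G08; secondary 60B20, 42C40.

## §1. Introduction

Varying-coefficient models (Hastie and Tibshirani, 1993) keep the linear form of a regression while letting its coefficients change with an index such as time. The observations satisfy

$$y_i=x_i^\tau\beta(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $x_i\in\mathbb R^p$, $t_i\in[0,1]$, and the vector function $\beta(\cdot)$ is unknown.

Many smoothers have been adapted to (1.1). Building on Antoniadis et al. (1994), Zhou and You (2004) and Lu and Li (2009) used local least squares with wavelet weights. For fixed $p$, the latter paper gives a convergence rate and a normal limit at a fixed point. Growing $p$ has been treated by other methods under sparsity; see Wei et al. (2011) and Klopp and Pensky (2015).

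Pointwise results leave a basic question open: *is the wavelet estimate a finite curve at all?* Some wavelet weights are negative, so an eigenvalue of the weighted Gram matrix can pass through zero as $t$ moves. The estimate then passes through infinity. With continuous covariates and nonnegative weights this cannot happen, as long as at least $p$ weights are positive.

In this paper we locate the resolution at which such poles appear. For normal covariates we also count them, allowing $p$ to be proportional to the number $N$ of observations in a dyadic cell. Below a critical ratio $p/N$, poles are large-deviation events. Just above it, their number is proportional to the total sample size, and we find the constant.

The closest earlier results are the following. For fixed $p$, our threshold is a law of Erdős–Rényi (1970) type. At a single point $t$, the Gram matrix is a generalized sample covariance matrix. Its limiting spectrum is known (Marchenko and Pastur, 1967; Silverstein and Bai, 1995), as are the large deviations of its extreme eigenvalues (Maillard, 2021; Husson and McKenna, 2024). We claim no novelty for the single-point threshold and exponent, although we derive them here.

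Those results do not count poles, since an eigenvalue may cross zero many times between two given points. We use a Kac–Rice formula, in the spirit of Edelman et al. (1994), to show that such repeated crossings are negligible. We then use the refinement equation of the wavelet to show that the limiting count is not identically zero. This last step is related to the fact that nontrivial self-affine sets cannot lie in compact algebraic surfaces (Feng and Käenmäki, 2018).

Section 2 defines the poles. Section 3 states the results, and Section 4 proves them.

## §2. The Wavelet Estimator and Its Poles

Let $\phi$ be a real orthonormal scaling function, and let $A_1,\dots,A_n$ be intervals partitioning $[0,1]$ with $t_i\in A_i$. Put

$$E_m(t,s)=2^m\sum_{k\in\mathbb Z}\phi(2^mt-k)\phi(2^ms-k),\qquad w_i(t)=\int_{A_i}E_m(t,s)\,ds.$$

Write $X=(x_1,\dots,x_n)^\tau$, $Y=(y_1,\dots,y_n)^\tau$ and $W(t)=\mathrm{diag}(w_i(t))$. The estimator of Lu and Li (2009) is

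$$\widehat\beta(t)=G(t)^{-1}X^\tau W(t)Y,\qquad G(t)=X^\tau W(t)X. \tag{2.1}$$

It minimizes $\sum_iw_i(t)(y_i-x_i^\tau b)^2$ when $G(t)$ is positive definite. When $G(t)$ has a negative eigenvalue, this criterion is unbounded below.

We call $t_0$ a *pole* if some vector $e$ satisfies

$$G(t_0)e=0,\qquad e^\tau X^\tau W(t_0)Y\ne0.$$

For Lipschitz $\phi$, the identity $e^\tau X^\tau W(t)Y=(G(t)e)^\tau\widehat\beta(t)$ gives $|\widehat\beta(t)|\ge\mathrm{const}/|t-t_0|$ near a pole, wherever $\widehat\beta$ is defined. One pole therefore prevents the estimate from being an integrable curve. We fix a compact interval $T\subset(0,1)$ of length $|T|>0$ and denote by $Z_n$ the number of poles in $T$.

## §3. Asymptotic Properties of the Number of Poles

Conditions A1–A3 are in force throughout. Each theorem also assumes one of A4 and A5.

**A1.** $A_i=[(i-1)/n,i/n]$, $m\to\infty$ and $N=n2^{-m}\to\infty$.

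**A2.** $\phi$ is compactly supported and continuously differentiable, and $\int E_0(u,s)s^k\,ds=u^k$ for $k=0,1,2$.

**A3.** The $x_i$ are i.i.d. copies of $x$. The errors are independent, have no atoms, and are independent of $X$.

**A4.** $p$ and the law of $x$ are fixed, and $\mathsf E|x|^2<\infty$. Apart from a possible intercept coordinate equal to 1, $x$ has a density.

**A5.** $x\sim\mathrm N(0,\Sigma)$ with $\Sigma$ nonsingular, and $p/N\to c\ge0$.

A2 holds for the Daubechies scaling functions with at least three vanishing moments (Daubechies, 1992). No condition on $\beta(\cdot)$ is needed.

We call the position $u\in[0,1]$ of $t=2^{-m}(j+u)$ in its dyadic cell the *phase*. Put $K_u(s)=E_0(u,s)$ and $\dot K_u=\partial K_u/\partial u$. By A2, $\int K_u=1$ and $\int(s-u)^2K_u(s)ds=0$, so every $K_u$ takes negative values.

**Theorem 3.1** Suppose that A1–A4 hold and $\log n/N\to a\in[0,\infty]$. Define

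$$R_x=\inf_{u\in[0,1],\,|e|=1}\ \sup_{\theta\ge0}\Big\{-\int\log\mathsf E\exp\big(-\theta K_u(s)(e^\tau x)^2\big)\,ds\Big\}\in[0,\infty].$$

(a) If $a<R_x$, then with probability tending to one $G(t)$ is positive definite for all $t\in T$.

(b) If $a>R_x$, then $Z_n\to\infty$ in probability.

(c) $R_x>0$ if and only if $\mathsf E\exp(\eta|x|^2)<\infty$ for some $\eta>0$.

For growing $p$ we need the function

$$f_u(\theta)=\int\frac{\theta K_u(s)}{1+\theta K_u(s)}\,ds.$$

Let $\bar\theta(u)=1/|\min K_u|$. On $[0,\bar\theta(u))$ we have $f_u''<0$, $f_u(0)=0$ and $f_u'(0)=1$. Since $K_u$ is Lipschitz, $f_u\to-\infty$ at the right endpoint. Define

$$c^*(u)=\max_{0<\theta<\bar\theta(u)}f_u(\theta),\qquad \ell(u)=|\{s:K_u(s)\ne0\}|,\qquad R_u(c)=\frac12\int_0^{\bar\theta(u)}\big(f_u(\theta)-c\big)_+\frac{d\theta}\theta.$$

These three functions are lower semicontinuous in $u$. Let $c_*$, $\ell_*$ and $R(c)$ be their minima over $[0,1]$. Since $0<c^*(u)<\ell(u)$, we have $0<c_*<\ell_*$. Also, $R(c)>0$ exactly when $c<c_*$.

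**Theorem 3.2** Suppose that A1–A3 and A5 hold with $0\le c<c_*$. Then

$$\mathsf EZ_n=2^m\exp\{-N(R(c)+o(1))\}. \tag{3.1}$$

Suppose also that $\log n/N\to a\in[0,\infty]$. If $a<R(c)$, then with probability tending to one $G(t)$ is positive definite for all $t\in T$. If $a>R(c)$, then $\log Z_n/\log n\to1-R(c)/a$ in probability.

**Remark 1** For normal covariates with $p=o(N)$, the critical resolution is $2^m\sim R(0)\,n/\log n$, where

$$R(0)=\tfrac12\min_u\max_\theta\int\log(1+\theta K_u).$$

This constant depends on neither $p$ nor $\Sigma$. The normal limit of Lu and Li (2009, Theorem 3.2) allows $N\to\infty$ arbitrarily slowly. It therefore covers resolutions at which the curve (2.1) has $n^{1-o(1)}$ poles.

For $c^*(u)<c<\ell(u)$, the equation $f_u(\theta)=c$ has exactly one root $\theta_u$ in the upper half-plane (Lemma 4.1).

**Theorem 3.3** Suppose that A1–A3 and A5 hold with $c_*<c<\ell_*$. Then $Z_n/n\to|T|\,\Theta(c)$ in $L^1$, where

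$$\Theta(c)=\frac1\pi\int_{\{u\in[0,1]:\,c^*(u)<c\}}\mathrm{Im}\,\theta_u\,\bigg|\int\frac{\dot K_u(s)}{|1+\theta_uK_u(s)|^2}\,ds\bigg|\,du<\infty. \tag{3.2}$$

The function $\Theta$ is positive on some interval $(c_*,c_*+\eta)$. Its zeros in $(c_*,\ell_*)$, if there are any, are isolated.

**Remark 2** Put $\nu_c(u)=0$ for $c\le c^*(u)$, and otherwise

$$\nu_c(u)=\frac1\pi\Big\{c\arg\theta_u-\int\arg(1+\theta_uK_u(s))\,ds\Big\}. \tag{3.3}$$

At phase $u$ the Gram matrix has $N\nu_c(u)+o_p(N)$ negative eigenvalues, and $\Theta(c)$ is the total variation of $\nu_c$ on $[0,1]$. To first order, then, the curve has only the poles that the changes of signature force. The same dependence on the phase makes the variance oscillate in Antoniadis et al. (1994). Theorem 3.3 places no restriction on the relative growth of $m$ and $N$.

**Remark 3** We do not treat the boundary cases $a=R_x$ and $a=R(c)$, the range $c\ge\ell_*$, or non-normal covariates with growing $p$.

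## §4. Proofs of the Main Results

After an integer translation, $\phi$ has support $[0,L]$, and every $K_u$ vanishes outside $[-L,L]$. For the $j$th dyadic cell we keep the $d=2LN+O(1)$ observations for which $2^mA_i-j$ meets $[-L,L]$, and we multiply their weights by $N$. We write $W(u)$ and $G(u)=X^\tau W(u)X$ for the resulting matrices. The diagonal entries of $W(u)$ and $\dot W(u)$ are averages of $K_u$ and $\dot K_u$ over consecutive intervals of length $1/N$. Let $\mathrm{ind}\,G$ be the number of negative eigenvalues of $G$.

Under A5 we may take $\Sigma=I$. In Lemmas 4.2–4.5, $X$ is a standard normal $d\times p$ matrix. A sequence of pairs $(W,p)$, with $W$ symmetric, is *of type* $(u,c)$ if

- $p/N\to c<\ell(u)$;
- the eigenvalues of $W$ are within $o(1)$ of the range of $K_u$;
- $N^{-1}\mathrm{tr}\,h(W)\to\int_{-L}^Lh(K_u)$ for every continuous $h$.

Such a $W$ eventually has at least $p+\eta_0N$ eigenvalues of modulus at least $\eta_0$, for some $\eta_0>0$. If $u_N\to u$, then $(W(u_N),p)$ is of type $(u,c)$ for any choice of cells. By passing to subsequences, bounds proved for all such sequences are therefore uniform in the cell and the phase. We drop the subscript $u$ from $K$ and $f$ when it is fixed.

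We first give seven lemmas. Call $Q(w)=1+2\lambda w+\mu w^2$ *feasible* if it is positive on the range of $K$, and put

$$\Phi(\theta)=\int\log|1+\theta K|-c\log|\theta|.$$

**Lemma 4.1** Let $0<c<\ell(u)$.

(a) For each $\mu>0$ exactly one $\lambda$ gives a feasible polynomial $Q_\mu$ with $\int K/Q_\mu(K)=0$. The function

$$\Psi(\mu)=\tfrac12\int\log Q_\mu(K)-\tfrac c2\log\mu$$

strictly decreases up to a point $\mu_c$ and strictly increases afterwards.

(b) Write $Q_{\mu_c}(w)=(1+\theta_1w)(1+\theta_2w)$. If $c\le c^*(u)$, then $\theta_1\le\theta_2$ are the roots of $f=c$ in $(0,\bar\theta)$. Otherwise $\theta_1$ is the unique root in the upper half-plane and $\theta_2$ is its conjugate. In both cases

$$\Psi(\mu_c)-\Phi(\theta_1)=R_u(c). \tag{4.1}$$

The coefficients of $Q_{\mu_c}$ are analytic in $c$ and continuously differentiable in $u$.

**Proof** For fixed $\mu$, the feasible $\lambda$ form a bounded open interval containing 0, on which $\int K/Q(K)$ strictly decreases. At its right endpoint $Q$ vanishes at some negative value $K(s_0)$. Then $Q(K(s))\le C|s-s_0|$, so the integral tends to $-\infty$. Similarly it tends to $+\infty$ at the left endpoint. This defines $\lambda(\mu)$.

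Put $g(\mu)=\mu\int K^2/Q_\mu(K)$ and $M_k=\int K^k/Q_\mu(K)^2$. Implicit differentiation gives $\lambda'=-M_3/(2M_2)$, and hence

$$g'(\mu)=M_2+2\lambda M_3+\mu M_3^2/M_2=M_2\,Q_\mu(M_3/M_2)>0,$$

because $M_3/M_2$ lies in the range of $K$.

The positive and negative parts of $K/Q_\mu(K)$ have equal integrals, and $Q_\mu\ge1$ on one of the two half-lines. Thus $\int|K|/Q_\mu(K)\le2\int|K|$, and $g(0+)=0$. For large $\mu$, feasibility at $\pm\mu^{-1/2}$ forces $|\lambda|<\sqrt\mu$. Therefore

$$g(\mu)\ge\int\frac{\mu K^2}{(1+\sqrt\mu|K|)^2}\longrightarrow\ell(u).$$

Since $\Psi'=(g-c)/(2\mu)$, part (a) follows. The regularity claims follow from the implicit function theorem.

For any feasible $Q=(1+\theta_1w)(1+\theta_2w)$ we have

$$f(\theta_i)=\theta_i\int K/Q(K)+\mu\int K^2/Q(K).$$

So the factors of $Q_{\mu_c}$ give roots of $f=c$. If they are real, then $1+\theta_iK>0$ and $\theta_i\ge f(\theta_i)>0$, which forces $c\le c^*(u)$. Conversely, the same identity shows that two distinct roots in $(0,\bar\theta)$, or a conjugate pair of nonreal roots, produce $Q_{\mu_c}$. So does a double root, since then $\int K/Q(K)=f'(\theta_1)=0$. Finally, $\Psi(\mu_c)=\{\Phi(\theta_1)+\Phi(\theta_2)\}/2$, and $\Phi'=(f-c)/\theta$ on $(0,\bar\theta)$. This proves (4.1). □

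**Lemma 4.2** For diagonal $W$ of type $(u,c)$, $N^{-1}\mathrm{ind}(X^\tau WX)\to\nu_c(u)$ in probability. If $c<c^*(u)$, then $X^\tau WX$ is positive definite with probability tending to one.

**Proof** We use Gordon (1988, Corollary 3.4). Let $S$ be a closed subset of the unit sphere of $\mathbb R^d$, let $g$ be standard normal, and put $\omega=\mathsf E\max_{z\in S}g^\tau z$. If $\omega<\sqrt{d-p-1}$, a uniformly distributed $p$-dimensional subspace meets $S$ with probability at most $3.5\exp\{-(\sqrt{d-p-1}-\omega)^2/18\}$.

For $c<c^*(u)$, choose $\theta\in(0,\bar\theta)$ with $f(\theta)>c$, and take $S=\{z:|z|=1,\ z^\tau Wz\le0\}$. On $S$ we have $z^\tau(I+\theta W)z\le1$, so

$$\omega^2\le\mathrm{tr}(I+\theta W)^{-1}=d-Nf(\theta)+o(N).$$

The column space of $X$ therefore misses $S$ with probability tending to one. The case $c=c^*(u)$ follows by deleting $\eta N$ columns, using interlacing, and letting $\eta\to0$.

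Let $c>c^*(u)$. By Silverstein and Bai (1995, Theorem 1.1), the spectral distribution of $X^\tau WX/p$ converges to a law $F$. For $\mathrm{Im}\,z>0$, its Stieltjes transform $\vartheta(z)$ is the unique solution of $f(\vartheta)=c(1+z\vartheta)$ in the upper half-plane. The open mapping theorem, applied to $(f(\vartheta)/c-1)/\vartheta$ near $\theta_u$, shows that $\vartheta(z)\to\theta_u$ as $z\to0$. In particular $F$ has no atom at 0. With principal logarithms,

$$c\int\log(y-z)\,dF(y)=\int\log(1+\vartheta K)-c\log\vartheta-c(1+z\vartheta).$$

Indeed, both sides have derivative $-c\vartheta$, and their difference vanishes as $z\to i\infty$. Taking imaginary parts as $z\to0$ gives $cF((-\infty,0))=\nu_c(u)$. □

For $r\in\mathbb R^d$ with $Wr\ne0$, let $P$ be the orthogonal projection onto $(Wr)^\perp$, and put $W_r=PWP$. With $X_0$ a standard normal $d\times(p-1)$ matrix, define

$$\Delta_W(r)=\frac{\mathsf E|\det(X_0^\tau W_rX_0)|}{(p-1)!},\qquad \omega_p(y)=\Gamma\Big(\frac{p+1}2\Big)\Big(\frac2y\Big)^{(p-1)/2}=\int_0^\infty e^{-\mu y/2}\,d\big(\mu^{(p-1)/2}\big).$$

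For $p=1$ we take $\Delta_W=1$, and the last integral is against the unit mass at 0. Let $\gamma_Q$ be the density of $\mathrm N(0,Q^{-1})$, and let $\gamma=\gamma_I$. On the cone $\{r^\tau Wr=0\}$ define

$$\rho_W(dr)=\Delta_W(r)\,\omega_p(|Wr|^2)\,\gamma(r)\,\delta(r^\tau Wr)\,dr. \tag{4.2}$$

Here $\delta(r^\tau Wr)\,dr$ means surface measure divided by $2|Wr|$.

**Lemma 4.3** (a) Let $W(y)$ be a $C^1$ path of symmetric matrices of rank greater than $p$, indexed by a compact interval. Almost surely $\det(X^\tau W(y)X)$ has finitely many zeros. At each zero the kernel is spanned by one unit vector $e$, and the vanishing eigenvalue has derivative $r^\tau\dot Wr\ne0$, where $r=Xe$. For $F\ge0$ even in $r$,

$$\mathsf E\sum_{\text{zeros}}F(y,r)=\int dy\int F(y,r)\,|r^\tau\dot W(y)r|\,\rho_{W(y)}(dr). \tag{4.3}$$

(b) If $W$ has rank greater than $p$, then $\int|Wr|\,\rho_W(dr)\le C\sqrt d$ with an absolute constant $C$.

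**Proof** (a) Consider the triples $(X,y,e)$, with $e$ on the unit sphere, that satisfy $X^\tau W(y)Xe=0$. Those with $W(y)Xe=0$ satisfy at least $p+1$ independent equations, so they project to a null set of matrices $X$. The others form a $C^1$ manifold of dimension $dp$.

On this manifold we use the coarea formula in two ways. First eliminate $(y,e)$. The Jacobian is $|r^\tau\dot Wr|$ times the absolute determinant of $X^\tau WX$ on $e^\perp$. By Sard's theorem it is nonzero at all solutions for almost every $X$, which proves the qualitative claims.

Next fix $(y,e)$ and rotate $e$ to the first coordinate vector. The equations become $r^\tau Wr=0$ and $X_k^\tau Wr=0$ for the other columns $X_k$. The latter equations contribute the density $(2\pi|Wr|^2)^{-(p-1)/2}$ and replace $X_k$ by $PX_k$. The expected absolute determinant is then $(p-1)!\,\Delta_W(r)$. Integration over $e$ modulo sign contributes $\pi^{p/2}/\Gamma(p/2)$. The duplication formula for $\Gamma$ now gives (4.3).

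(b) We count zeros along a rotation, as in Kane (2011). Add a coordinate of weight zero. For a unit vector $v\in\mathbb R^d$, conjugate $W\oplus0$ by the rotation through angle $y$ in the plane of $v$ and the new coordinate.

By the Cauchy–Binet formula, $\det(X^\tau WX)$ has degree at most two in the row $v^\tau X$. Along the rotation it is therefore a trigonometric polynomial of degree at most two, and it has at most four zeros. The intensity in (4.3) does not depend on $y$, and $\rho_{W\oplus0}=\rho_W\otimes\mathrm N(0,1)$. Consequently

$$2\pi\cdot2\sqrt{2/\pi}\int|v^\tau Wr|\,\rho_W(dr)\le4.$$

Averaging over $v$ proves (b). □

**Lemma 4.4** Let $(W,p)$ be of type $(u,c)$. Uniformly in $r$, the following hold.

(a) If $c>0$, then $\Delta_W(r)\le\exp\{N\Phi(\theta_1)+o(N)\}$. If $c=0$, then $\Delta_W(r)\le e^{o(N)}$.

(b) If $0<c<c^*(u)$, then $\Delta_W(r)\ge\exp\{N\Phi(\theta_1)-o(N)\}$.

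**Proof** By interlacing, $W_r$ is again of type $(u,c)$. Diagonalize it, call its eigenvalues $w_i$, and put $k=p-1$. The Cauchy–Binet formula gives

$$D:=\det(X_0^\tau W_rX_0)=\sum_{|A|=k}w_A(\det X_A)^2,$$

where $w_A=\prod_{i\in A}w_i$ and $X_A$ consists of the rows of $X_0$ indexed by $A$.

(a) If $|A\setminus B|=j$, orthogonalizing the common rows first gives

$$\mathsf E(\det X_A)^2(\det X_B)^2=(j!)^2\prod_{i=j+1}^ki(i+2)=k!\,(k+2)!\int_0^1(1-y)y^j\,dy.$$

It follows that

$$\mathsf ED^2=k!\,(k+2)!\int_0^1(1-y)\,[z_1^kz_2^k]\prod_i\big(1+\sqrt y\,(z_1+z_2)w_i+z_1z_2w_i^2\big)\,dy,$$

where the bracket extracts a coefficient. For $|z_1|=|z_2|=\varrho$, the quadratic in $w_i$ factors as $(1+\theta'w_i)(1+\theta''w_i)$ with $|\theta'|=|\theta''|=\varrho$. Cauchy's estimate therefore yields

$$\Delta_W(r)\le(k+2)\,\varrho^{-k}\max_{|\theta|=\varrho}\prod_i|1+\theta w_i|.$$

If $c=0$, take $\varrho=p/N$. If $c>0$, take $\varrho=|\theta_1|$. On this circle, concavity of the logarithm gives

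$$\sum_i\log|1+\theta w_i|\le\sum_i\log|1+\theta_1w_i|+\mathrm{Re}(\theta-\theta_1)\sum_i\frac{w_i}{|1+\theta_1w_i|^2}.$$

For $c\ge c^*(u)$ the last sum is $o(N)$ by Lemma 4.1. For $c<c^*(u)$ it equals $Nf'(\theta_1)+o(N)>0$, while $\mathrm{Re}(\theta-\theta_1)\le0$. This proves (a).

(b) We have $\mathsf ED/k!=[z^k]\prod_i(1+zw_i)$. Since $f'(\theta_1)>0$, there is $\theta=\theta_1+o(1)$ with $\sum_i\theta w_i/(1+\theta w_i)=k$. The coefficient equals

$$\theta^{-k}\prod_i(1+\theta w_i)\cdot\frac1{2\pi}\int_{-\pi}^\pi\chi(\varphi)\,d\varphi,\qquad \chi(\varphi)=e^{-\mathrm ik\varphi}\prod_i\frac{1+\theta w_ie^{\mathrm i\varphi}}{1+\theta w_i}.$$

Put $V=\sum_i\theta w_i/(1+\theta w_i)^2\sim N\theta_1f'(\theta_1)$. The inequality $1-y\le e^{-y}$ gives $|\chi(\varphi)|\le e^{-V(1-\cos\varphi)}$. Near zero, $\log\chi=-V\varphi^2/2+O(N|\varphi|^3)$. By dominated convergence, $(2\pi)^{-1}\int\chi\sim(2\pi V)^{-1/2}$. Since $\mathsf E|D|\ge|\mathsf ED|$, (b) follows. □

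**Lemma 4.5** Let $W$ be diagonal and of type $(u,c)$.

(a) $\int(1+|r|^2)\,\rho_W(dr)\le\exp\{-NR_u(c)+o(N)\}$.

(b) Let $c>0$ and $\eta>0$, and let $B$ be diagonal with bounded entries. The set

$$\big\{r:\ |r^\tau Br-\mathrm{tr}(BQ_{\mu_c}(W)^{-1})|>\eta N\big\}$$

contributes at most $e^{-\eta'N}$ to the integral in (a), for some $\eta'>0$ and all large $N$.

(c) If $c>0$, then $\int(N+|r|^2)\,\rho_W(dr)=O(N)$.

(d) If $c<c^*(u)$, then $\mathsf P(\mathrm{ind}(X^\tau WX)\ge1)\ge\exp\{-NR_u(c)-o(N)\}$.

**Proof** For a diagonal matrix $Q$ with entries bounded below by a positive constant, put $\tilde\gamma_Q(dr)=\gamma_Q(r)\delta(r^\tau Wr)dr$. We need three properties of this measure.

First, its mass is the density of $r^\tau Wr$ at 0 under $\gamma_Q$. This is at most $C\|Q\|$ by Fourier inversion, because at least three weights have modulus at least $\eta_0$.

Second, by homogeneity, $r^\tau Qr$ has the $\chi^2_{d-2}$ law under the normalized measure. Thus $\int(1+|r|^2)^2d\tilde\gamma_Q\le CN^2\|Q\|$.

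Third, for small $|\xi|$,

$$e^{\xi r^\tau Br/2}\,\tilde\gamma_Q=\det(I-\xi BQ^{-1})^{-1/2}\,\tilde\gamma_{Q-\xi B}.$$

If $\|Q\|$ is bounded, Chernoff's bound and the Cauchy–Schwarz inequality therefore give

$$\int_{\{|r^\tau Br-\mathrm{tr}(BQ^{-1})|>\eta N/2\}}(1+|r|^2)\,d\tilde\gamma_Q\le e^{-\eta''N} \tag{4.4}$$

for some $\eta''>0$ and all large $N$.

(a), (b) Since $r^\tau Wr=0$ on the cone, (4.2) implies

$$\rho_W\le\sup_r\Delta_W(r)\int_0^\infty(\det Q)^{-1/2}\,\tilde\gamma_Q\ d\big(\mu^{(p-1)/2}\big),\qquad Q=I+2\lambda W+\mu W^2. \tag{4.5}$$

For each $\mu$ we may choose any $\lambda$ that makes $Q$ positive definite.

For $\mu>\mu_+$, with $\mu_+$ large, take $\lambda=0$. Then $\det Q\ge(\eta_0^2\mu)^{p+\eta_0N}$, and this range contributes at most $e^{CN}\mu_+^{1-\eta_0N/2}$ to the integral in (a). If $c>0$, the choice $\lambda=0$ also bounds the contribution of $\mu<\mu_-$ by $e^{CN}\mu_-^{(p-1)/2}$. Here $C$ does not depend on $\mu_\pm$. We fix $\mu_\pm$ so that these contributions are below $e^{-N(R_u(c)+1)}$.

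If $c>0$, take $Q=Q_\mu(W)$ for $\mu\in[\mu_-,\mu_+]$. Both $Q$ and $Q^{-1}$ are then uniformly bounded. By Lemma 4.4 and (4.1), the coefficient of $\tilde\gamma_Q\,d\mu$ in (4.5) is at most

$$\exp\{-N[R_u(c)+\Psi(\mu)-\Psi(\mu_c)]+o(N)\}.$$

This proves (a). It also shows that values of $\mu$ outside any neighborhood of $\mu_c$ contribute an exponentially small amount. Applying (4.4) in a small neighborhood proves (b).

If $c=0$, let $\theta_2$ be the positive zero of $f$, so that $R_u(0)=\frac12\int\log(1+\theta_2K)$. Take $2\lambda=\theta_2$ on $[0,\mu_+]$. Then $\det Q\ge\det(I+\theta_2W)$, and $\mu_+^{(p-1)/2}=e^{o(N)}$. This proves (a) in the remaining case.

(c) Apply (b) with $B=I$ and $B=W^2$. Outside an exponentially negligible set, $|r|^2\le CN$ and $|Wr|^2\ge N/C$. There $N+|r|^2\le C'\sqrt N|Wr|$, and Lemma 4.3(b) applies.

(d) Let $c>0$. The eigenvalues of $X^\tau(W+yI)X$ strictly increase with $y$. Hence $\mathrm{ind}(X^\tau WX)$ is at least the number of zeros of the determinant for $0<y<\eta_0/2$. Apply (4.3) to this path and integrate out $y$. With $q=r^\tau Wr$ and $W'=W-(q/|r|^2)I$, we obtain

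$$p\,\mathsf P(\mathrm{ind}\ge1)\ge\mathsf E\,\mathrm{ind}\ge\int_{\{-\eta_0|r|^2/2<q<0\}}\Delta_{W'}(r)\,\omega_p(|W'r|^2)\,\gamma(r)\,dr.$$

Take $Q=Q_{\mu_c}(W)+\eta_NW$, with $\eta_N\downarrow0$ sufficiently slowly. With $\gamma_Q$-probability tending to one,

$$q<0,\qquad q=o(N),\qquad |r|^2\asymp N,\qquad |Wr|^2=p/\mu_c+o(N).$$

On this event $W'$ is of type $(u,c)$. Moreover,

$$\omega_p(|W'r|^2)=(\mu_c/e)^{p/2}e^{o(N)},\qquad \gamma(r)/\gamma_Q(r)=(\det Q)^{-1/2}e^{p/2+o(N)}.$$

Lemma 4.4(b) and (4.1) now give (d).

If $c=0$, it is enough that the first column $r$ of $X$ satisfy $q<0$. The same change of measure with $Q=I+(\theta_2+\eta_N)W$ gives this event probability at least $(\det Q)^{-1/2}e^{-o(N)}$, as required. □

**Lemma 4.6** The function $c^*(u)$ is not constant.

**Proof** For $v\in\mathbb R^L$ put $K^v=\sum_{k=0}^{L-1}v_k\phi(\cdot+k)$. Then $K_u=K^{v(u)}$, where $v(u)=(\phi(u+k))_{k=0}^{L-1}$. The refinement equation $\phi(s)=\sum_{k=0}^Lh_k\phi(2s-k)$, with $h_0\ne0$, gives

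$$v(u/2)=Hv(u),\qquad \phi(u/2)=h_0\phi(u)\qquad(0\le u\le1)$$

for a fixed matrix $H$. Choose $u\in(0,1]$ with $\phi(u)\ne0$. Then $v(2^{-j}u)$ tends to $v(0)$ and never equals it.

Call a finite linear combination of sequences $j^be^{\mathrm ij\varphi}$, with integers $b\ge0$ and real $\varphi$, a *quasi-polynomial*. A quasi-polynomial that tends to zero vanishes identically, since its top-degree coefficient would otherwise have positive mean square. The Jordan form of $H$ therefore gives

$$v(2^{-j}u)=v(0)+\sum_k\alpha_k^jz_k(j)\qquad(j\ge L),$$

with finitely many distinct $\alpha_k\in(0,1)$ and real vector quasi-polynomials $z_k$. The curve

$$\tilde v(y)=v(0)+\sum_k\alpha_k^yz_k(L),\qquad y\in\mathbb R,$$

is analytic. The $z_k(L)$ are not all zero, so $|\tilde v(y)|\to\infty$ as $y\to-\infty$.

We claim that if $F$ is analytic near $v(0)$ and vanishes at $v(2^{-j}u)$ for all large $j$, then $F(\tilde v(y))=0$ for all large $y$. Taylor expansion gives

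$$F\Big(v(0)+\sum_k\alpha_k^yz_k(j)\Big)=\sum_\alpha\alpha^yP_\alpha(j).$$

Here $\alpha$ runs over the products of the $\alpha_k$, which accumulate only at 0, and each $P_\alpha$ is a quasi-polynomial. Suppose that $\alpha$ is the largest value with $P_\alpha\not\equiv0$. Put $y=j$ and use Taylor's formula with a remainder of sufficiently high order. This gives $0=\alpha^jP_\alpha(j)+o(\alpha^j)$, a contradiction. Thus all $P_\alpha$ vanish, and taking $j=L$ proves the claim.

Apply the claim to the polynomials $\int K^v-1$ and $\int s^2K^v-(\int sK^v)^2$, which vanish on $v([0,1])$ by A2. By analyticity they vanish at $\tilde v(y)$ for every real $y$. Hence every $K^{\tilde v(y)}$ has integral 1 and takes negative values.

On the open set $\{v:\int K^v>0,\ \min K^v<0\}$, define $C(v)$ from $K^v$ as $c^*(u)$ was defined from $K_u$. The maximum is interior and nondegenerate, so $C$ is analytic. If $c^*$ were constant, the claim and analytic continuation would give $C(\tilde v(y))=c_*>0$ for all $y$.

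However, $\int|K^{\tilde v(y)}|\to\infty$ as $y\to-\infty$, while the integral remains 1 and the support remains bounded. Thus $\min K^{\tilde v(y)}\to-\infty$. Since $f(\theta)\le\theta$, we get $C(\tilde v(y))\le1/|\min K^{\tilde v(y)}|\to0$. This is a contradiction. □

**Lemma 4.7** Assume A4, or A5 with $c<\ell_*$, and let $n$ be large.

(a) A zero of $\det G(t)$ in $T$, chosen as a measurable function of $X$, is almost surely a pole.

(b) Suppose that at some phase $u$, in every cell meeting $T$, the matrix $G(u)$ has a negative eigenvalue with probability at least $\pi_N$ and is positive definite with probability at least $1/2$. Then $Z_n$ stochastically dominates a binomial variable with $\lfloor\eta2^m\rfloor$ trials and success probability $\pi_N/2$, for a constant $\eta>0$.

**Proof** (a) Almost surely any $p$ rows of $X$ are linearly independent, and at least $p$ weights are nonzero at every $t\in T$. Hence $W(t_0)Xe\ne0$ for every $e\ne0$. Given $X$, the variable $e^\tau X^\tau W(t_0)Y$ then has no atoms.

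(b) Select every $(2L+3)$th cell inside $T$. The selected cells use disjoint observations. Group them into consecutive pairs. Independently for each pair, with probability at least $\pi_N/2$, the first matrix has a negative eigenvalue and the second is positive definite. The determinant then vanishes between the two points, and (a) applies. □

**Proof of Theorem 3.1** For a phase $u$ and a unit vector $e$, put $\xi=(e^\tau x)^2$ and

$$h(\theta)=\int_{-L}^L\log\mathsf E\exp(-\theta K_u(s)\xi)\,ds.$$

(c) If $h(\theta)<0$ for some $\theta>0$, then $\xi$ has a finite exponential moment, because $K_u$ takes negative values. Applying this to the coordinate vectors and using Hölder's inequality proves necessity. Conversely, if $|x|^2$ has a finite exponential moment, then $h(\theta)=-\theta\mathsf E\xi+O(\theta^2)$ uniformly in $(u,e)$. By A4, $\mathsf Exx^\tau$ is nonsingular, so $R_x>0$.

(a) Fix $a<R'<R_x$. For each $(u,e)$ choose $\theta$ with $h(\theta)<-R'$. By convexity we may decrease $\theta$ slightly, so that the moment generating function of $\xi$ is finite on a neighborhood of the range of $-\theta K_u$. For small $\eta$, Markov's inequality gives

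$$\mathsf P(e^\tau G(u)e\le\eta N)\le\exp\{N(\theta\eta+h(\theta)+o(1))\}\le e^{-NR'}.$$

By (c), also $\mathsf P(\sum_{i\le d}|x_i|^2>CN)\le e^{-NR'}$ for large $C$. Outside these two events the quadratic form is positive on a neighborhood of $(u,e)$ that does not depend on $n$. A finite cover and a union bound over the cells bound the failure probability by $O(ne^{-NR'})\to0$.

(b) Choose $(u,e)$ with $-\inf_{\theta\ge0}h(\theta)<a$. Let $\xi_-$ and $\xi_+$ be the essential infimum and supremum of $\xi$. By A4, $\xi$ is atomless or a positive constant. In either case the inequality $\xi_+\int(K_u)_-\le\xi_-\int(K_u)_+$ would imply $h(\theta)\to-\infty$. Thus the opposite strict inequality holds.

We now follow the truncation proof of Cramér's lower bound. Define $h_M$ as $h$, with the expectation restricted to $\{\xi\le M\}$. For large $M$, the function $h_M$ is smooth and strictly convex, has $h_M'(0)<0$, and tends to $+\infty$. Let $\theta_M>0$ be its minimizer, and take $\theta>\theta_M$. Tilt the law of each $\xi_i$ by the factor $\exp(-\theta w_i\xi_i)1\{\xi_i\le M\}$. Under the tilted law, $N^{-1}\sum w_i\xi_i\to-h_M'(\theta)<0$ in probability. Therefore

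$$\mathsf P(e^\tau G(u)e<0)\ge\exp\{N(h_M(\theta)-\theta h_M'(\theta)-o(1))\}.$$

Let $\theta\downarrow\theta_M$ and then $M\to\infty$. The functions $h_M$ increase to $h$ and have compact sublevel sets on $[0,\infty)$, so $\min h_M\uparrow\inf h$. We may thus take $\pi_N=\exp\{N\inf h-o(N)\}$.

By the law of large numbers, $G(u)/N\to\mathsf Exx^\tau$ in probability. Since $2^m\pi_N\to\infty$, Lemma 4.7(b) completes the proof. □

**Proof of Theorem 3.2** The matrices $\dot W(u)$ are bounded. By (4.3) and Lemma 4.5(a), the expected number of zeros of $\det G$ in one cell is at most $\exp\{-NR(c)+o(N)\}$. This gives the upper bound in (3.1). For the lower bound, choose $u$ with $R_u(c)=R(c)$ and combine Lemmas 4.2, 4.5(d) and 4.7(b).

Note that $2^m=ne^{-o(N)}$. If $a<R(c)$, then with probability tending to one the determinant has no zero in $T$. By Lemma 4.2 the matrix is also positive definite at one given point, and hence throughout $T$.

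If $a>R(c)$, the binomial variable in Lemma 4.7 has mean $n\exp\{-NR(c)+o(N)\}\to\infty$. It exceeds half its mean with probability tending to one. Markov's inequality and (3.1) give the matching upper bound for $\log Z_n$. □

**Proof of Theorem 3.3** By Lemmas 4.3(a) and 4.7(a), the poles almost surely coincide with the zeros of $\det G$. Take any sequence of cells meeting $T$, and let $Z$ be the number of zeros in the chosen cell. Put

$$a_N(u)=\frac1N\int|r^\tau\dot W(u)r|\,\rho_{W(u)}(dr),\qquad b_N(u)=-\frac1N\int r^\tau\dot W(u)r\,\rho_{W(u)}(dr).$$

By Lemma 4.5(c), $|b_N|\le a_N\le C$ uniformly in $u$. At each zero the index changes by $-\mathrm{sgn}(r^\tau\dot Wr)$. Hence (4.3) and Lemma 4.2 give

$$\frac{\mathsf EZ}N=\int_0^1a_N,\qquad \int_0^ub_N=\frac{\mathsf E\,\mathrm{ind}\,G(u)-\mathsf E\,\mathrm{ind}\,G(0)}N\to\nu_c(u)-\nu_c(0).$$

It follows that $\nu_c$ is Lipschitz and that $b_N\to\nu_c'$ in the weak-$*$ topology of $L^\infty[0,1]$. In particular,

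$$\liminf\int_0^1a_N\ge\int_0^1|\nu_c'|.$$

For the reverse inequality, let $\varsigma(u)\in\{-1,0,1\}$ be the sign of the continuous function $\int\dot K_u/Q_{\mu_c}(K_u)$. Apply Lemma 4.5(b) with $B=\dot W(u)$. If $\varsigma(u)\ne0$, crossings with the opposite sign have exponentially small intensity. If $\varsigma(u)=0$, parts (b) and (c) together give $a_N(u)\to0$. In both cases $a_N(u)+\varsigma(u)b_N(u)\to0$. By dominated convergence,

$$\int_0^1a_N\to-\int_0^1\varsigma\,\nu_c'\le\int_0^1|\nu_c'|.$$

Thus $\mathsf EZ/N\to\int_0^1|\nu_c'|$.

The function $c\log\theta-\int\log(1+\theta K_u)$ is stationary in $\theta$ at $\theta_u$. Differentiating (3.3) on $\{c^*(u)<c\}$ therefore gives

$$\frac{\partial\nu_c(u)}{\partial u}=-\frac{\mathrm{Im}\,\theta_u}\pi\int\frac{\dot K_u}{|1+\theta_uK_u|^2},\qquad \frac{\partial\nu_c(u)}{\partial c}=\frac{\arg\theta_u}\pi>0. \tag{4.6}$$

Also $\nu_c'=0$ almost everywhere on $\{\nu_c=0\}$. Hence $\int_0^1|\nu_c'|=\Theta(c)$.

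For any fixed partition $(u_k)$ of $[0,1]$,

$$Z\ge\sum_k|\mathrm{ind}\,G(u_{k+1})-\mathrm{ind}\,G(u_k)|.$$

By Lemma 4.2, $\mathsf P(Z/N<\Theta(c)-\eta)\to0$ for every $\eta>0$. Together with convergence of the mean, this gives $\mathsf E|Z/N-\Theta(c)|\to0$, uniformly over the cells. Summing over the $2^m|T|+O(1)$ cells proves that $Z_n/n\to|T|\Theta(c)$ in $L^1$.

Finally, by Lemma 4.6 there are phases $u_1,u_2$ with $c_*=c^*(u_1)<c^*(u_2)$. We have $\Theta(c)\ge|\nu_c(u_1)-\nu_c(u_2)|$. For $c_*<c\le c^*(u_2)$ with $c<\ell_*$, (4.6) gives $\nu_c(u_1)>0=\nu_c(u_2)$. If $c^*(u_2)<\ell_*$, the difference is analytic on $(c^*(u_2),\ell_*)$ and has a positive limit at the left endpoint. Its zeros, and hence those of $\Theta$, are isolated. □

## References

[1] Antoniadis, A., Grégoire, G. and McKeague, I.W., Wavelet methods for curve estimation, *J. Amer. Statist. Assoc.*, **89**(1994), 1340–1353.

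[2] Daubechies, I., *Ten Lectures on Wavelets*, Philadelphia: SIAM, 1992.

[3] Edelman, A., Kostlan, E. and Shub, M., How many eigenvalues of a random matrix are real?, *J. Amer. Math. Soc.*, **7**(1994), 247–267.

[4] Erdős, P. and Rényi, A., On a new law of large numbers, *J. Analyse Math.*, **23**(1970), 103–111.

[5] Feng, D.-J. and Käenmäki, A., Self-affine sets in analytic curves and algebraic surfaces, *Ann. Acad. Sci. Fenn. Math.*, **43**(2018), 109–119.

[6] Gordon, Y., On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.*, **1317**(1988), 84–106.

[7] Hastie, T. and Tibshirani, R., Varying-coefficient models, *J. R. Statist. Soc. Ser. B*, **55**(1993), 757–796.

[8] Husson, J. and McKenna, B., Large deviations for the largest eigenvalue of generalized sample covariance matrices, *Electron. J. Probab.*, **29**(2024).

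[9] Kane, D.M., The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions, *Comput. Complexity*, **20**(2011), 389–412.

[10] Klopp, O. and Pensky, M., Sparse high-dimensional varying coefficient model: nonasymptotic minimax study, *Ann. Statist.*, **43**(2015), 1273–1299.

[11] Lu, Y. and Li, Z., Wavelet estimation in varying-coefficient models, *Chinese J. Appl. Probab. Statist.*, **25(4)**(2009).

[12] Maillard, A., Large deviations of extreme eigenvalues of generalized sample covariance matrices, *Europhys. Lett.*, **133**(2021), 20005.

[13] Marchenko, V.A. and Pastur, L.A., Distribution of eigenvalues for some sets of random matrices, *Math. USSR-Sb.*, **1**(1967), 457–483.

[14] Silverstein, J.W. and Bai, Z.D., On the empirical distribution of eigenvalues of a class of large dimensional random matrices, *J. Multivariate Anal.*, **54**(1995), 175–192.

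[15] Wei, F., Huang, J. and Li, H., Variable selection and estimation in high-dimensional varying-coefficient models, *Statist. Sinica*, **21**(2011), 1515–1540.

[16] Zhou, X. and You, J., Wavelet estimation in varying-coefficient partially linear regression models, *Statist. Probab. Lett.*, **68**(2004), 91–104.
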